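\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[authoryear]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbf{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\W}{\mathcal{W}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Robust Forecast Aggregation:\\ Many Independent Questions for the Regret of One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Two Bayesian experts forecast a binary event. One knows everything that the other knows, but the aggregator does not know which. Arieli, Babichenko, and Smorodinsky showed that her minimal square-loss regret is $\frac18(5\sqrt5-11)$. We construct a scheme that guarantees this same number as the \emph{total} regret over any number of independent questions, provided that the same expert is better informed on all of them and that all the forecasts are seen together. Each question may have its own unknown information structure, and no outcome is observed. The constant is optimal. It becomes strictly larger, yet stays bounded, if three or more questions are independent only in each expert's posterior, or if two or more must be answered one at a time. With $n$ experts, one of whom knows everything that the others know, the minimal total regret over arbitrarily many independent questions is of order $\log n$.
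\end{abstract}

\section{Introduction}

Suppose that a lender asks two rating agencies for the default probabilities of a thousand unrelated borrowers. She has heard that one agency holds all the data of the other and some more, but not which one. The loans will not mature for years, so she has no track record to consult. What does her ignorance cost her?

For a single borrower the answer is due to \citet{ABS}, henceforth ABS. In the worst case, her expected square loss exceeds that of the better agency by
\[
R^*=\tfrac18(5\sqrt5-11)\approx0.0225 .
\]
Treating the borrowers separately costs her $1000R^*$. She may hope to do better, since the two lists carry clues about who is better informed. But the clues are weak when the agencies nearly agree, and a thousand small errors can add up. Nor can she estimate a common model, since each borrower may have a different prior and different signals.

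We show that the cost for the whole portfolio is exactly $R^*$. Three points explain what this means.
\begin{itemize}
\item What does the aggregator see? Two lists of forecasts. She sees no priors, signals, or outcomes.
\item What ties the questions together? Only the identity of the better-informed expert. Given this identity they are independent.
\item How is she scored? By her excess square loss \emph{summed} over the questions, under the worst information structure. We never divide by the number of questions.
\end{itemize}

\subsection{Our Contribution}

Our main result, Theorem~\ref{th:main}, gives an explicit scheme whose total regret is $R^*$ for two Blackwell-ordered experts and any number $d$ of independent questions. This improves the question-by-question guarantee by a factor of $d$, and no further improvement is possible. The proof can be checked by hand. For $d=1$ it also replaces the numerical maximization that ABS use for their upper bound.

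We then prove lower bounds that show how far this phenomenon extends. The table lists the minimal total regret in each setting.

\begin{center}\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{p{6.3cm}ccl}
\hline
Setting & Lower bound & Upper bound &\\ \hline
Two ordered experts, arbitrary dependence & $dR^*$ & $dR^*$ & Prop.~\ref{pr:general}\\
Two ordered experts, independent questions & $R^*$ & $R^*$ & Thm.~\ref{th:main}\\
Two ordered experts, product posteriors, $d\ge3$ & $R^*+2\cdot10^{-6}$ & $\frac1{4\pi^2}$ & Thm.~\ref{th:weak}\\
Two ordered experts, one question at a time, past forecasts public & $\frac{1-3^{-d}}{32}$ & $\frac1{2\pi^2}$ & Thm.~\ref{th:seq}\\
One best-informed expert among $n\ge3$, independent questions, worst $d$ & $\frac{\ln n-\ln\ln n-1}{16}$ & $\frac{\ln n}{3}$ & Thm.~\ref{th:many}\\ \hline
\end{tabular}
\end{center}

The results also separate the two classes that ABS study. On one question, Blackwell-ordered experts and conditionally independent experts yield nearly the same regret. On $d$ independent questions the former yield $R^*$ and the latter at least $dR^*$ (Proposition~\ref{pr:general}).

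\subsection{Related Literature}

The model, the constant $R^*$, and the one-question example behind our two-expert lower bounds come from ABS. Later work on a single question includes \citet{NR} on substitutable signals, and \citet{GHH} and \citet{CPT}, who numerically lower the regret for two conditionally independent experts to about $0.0226$.

Two known results remove the regret for Blackwell-ordered experts by giving the aggregator a different kind of input. \citet{Kong} asks each expert to predict the other's forecast. \citet{CPT} observe that it suffices to know the marginal distribution of each expert's forecast. The latter rests on the classical fact that better information spreads out a calibrated forecast \citep{DF}. Our aggregator has a single draw from each of $d$ unrelated distributions. We know of no earlier bound on her total regret that is uniform in $d$.

When outcomes are revealed, a total square-loss regret of order $\log n$ against the best of $n$ experts is classical; see \citet{CL}. \citet{BG} and \citet{LC} use outcomes to learn how to aggregate Bayesian forecasts. Without outcomes, \citet{DS} estimate error rates that are common to all questions, and \citet{LH} learn online from peer scores under an assumption that relates these scores to the true losses. We rely instead on the ordering of the experts.

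Three ideas in the proofs are borrowed. Measuring evidence by a product of fair bets is the method of \citet{SV}. Bounding a weight by the square root of an evidence ratio is the device behind the Bhattacharyya bound \citep{Kailath}. Our cotangent stake is proportional to the score of the squared-cosine density, which minimizes Fisher information on an interval \citep{Bickel}. The new step is to combine several bets in a way that is exactly optimal for one question and loses nothing when questions are multiplied.

\section{Model}

There are $d$ binary questions, with state $\omega\in\{0,1\}^d$. An \emph{information structure} $\p$ is a joint distribution of $\omega$ and of finitely valued signals $s=(s_1,\dots,s_n)$. Expert $i$ knows $\p$ and announces $x^i=\E[\omega\mid s_i]\in[0,1]^d$. An \emph{aggregation scheme} $f$ maps $(x^1,\dots,x^n)$ to a point of $[0,1]^d$. The benchmark is the omniscient forecast $X=\E[\omega\mid s]$. With $\|\cdot\|$ the Euclidean norm, the \emph{relative loss} is
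\[
L(f,\p)=\E\|f-\omega\|^2-\E\|X-\omega\|^2=\E\|f-X\|^2 .
\]
The \emph{regret} of $f$ on a class $\mathcal C$ is $\sup_{\p\in\mathcal C}L(f,\p)$, and $R(\mathcal C)$ is its infimum over $f$. Until Section~\ref{sec:many} we take $n=2$.

\begin{definition}
A structure is \emph{Blackwell-ordered} if one expert's signal determines the other's. It has \emph{independent questions} if $s_i=(s_{i1},\dots,s_{id})$ and the tuples $(\omega_j,s_{1j},\dots,s_{nj})$, $1\le j\le d$, are independent. Let $\I_d$ be the class of two-expert structures with both properties.
\end{definition}

In a Blackwell-ordered structure the better-informed expert announces $X$. We write $Y$ for the other expert's forecast. Given the less-informed expert's signal, $X$ has mean $Y$. In particular, $Y_j\in\{0,1\}$ implies $X_j=Y_j$.

The next observation serves in all of our lower bounds for two ordered experts.

\begin{lemma}\label{lem:sym}
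Suppose that the law of $(Y,X)$, restricted to an event $F$, is invariant under exchanging $X$ and $Y$. If a fair coin decides which expert is the better-informed one, then every scheme has an expected relative loss of at least $\frac14\E[\|X-Y\|^2\mathbf 1_F]$.
\end{lemma}

\begin{proof}
The loss on $F$ is $\frac12\E[(\|f(Y,X)-X\|^2+\|f(X,Y)-X\|^2)\mathbf 1_F]$. By the invariance, the second term may be replaced by $\|f(Y,X)-Y\|^2$. The two terms then sum to at least $\frac12\|X-Y\|^2$.
\end{proof}

We recall the example of ABS, which has $d=1$ and a parameter $t\in(0,\frac12)$. The forecast $Y$ is uniform on $\{t,1-t\}$. With probability $\frac t{1-t}$ we have $X=1-Y$, and otherwise $X$ is the endpoint of $[0,1]$ nearest to $Y$. Then $\E[X\mid Y]=Y$, so drawing $\omega$ with mean $X$ gives a Blackwell-ordered structure. Lemma~\ref{lem:sym} gives a loss of at least $\frac t{1-t}(\frac12-t)^2$. In terms of $h=1-2t$, the best such bound is
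\begin{equation}\label{eq:R}
\max_{0\le h\le1}\frac{h^2(1-h)}{4(1+h)}=R^*,
\end{equation}
attained at $h=\frac12(\sqrt5-1)$, that is, at $t^*=\frac14(3-\sqrt5)$.

\section{General Information Structures}

Additional questions do not always help.

\begin{proposition}\label{pr:general}
Over all Blackwell-ordered structures with $d$ questions, the minimal regret is $dR^*$. Over structures with $d$ independent questions, on each of which the two signals are i.i.d.\ given the state, it is at least $dR^*$.
\end{proposition}

\begin{proof}
For the first claim, take the example with $t=t^*$ and set $\omega_1=\dots=\omega_d$. Lemma~\ref{lem:sym} gives the lower bound. An optimal one-question scheme, applied to each coordinate, attains it.

For the second claim, ABS (proof of their Theorem~2) give a lottery over two conditionally i.i.d.\ one-question structures against which every scheme loses at least $R^*$. Run this lottery independently for each question. The forecasts on the other questions are then independent of everything that concerns question $j$, so each question costs at least $R^*$.
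\end{proof}

\section{Blackwell-Ordered Experts and Independent Questions}

\subsection{Naive aggregation schemes}

A scheme that treats each question separately has regret at least $dR^*$ on $\I_d$, as independent copies of the example show. At the other extreme, the aggregator could follow the expert whose list is farther from $(\frac12,\dots,\frac12)$. ABS show that this costs at least $\frac1{14}>3R^*$ already for $d=1$. We therefore look for weights that move gradually as evidence accumulates.

\subsection{Weighting the experts by bets}

Suppose that the two forecasts on a question are $y$ and $x$. If $y$ is the less-informed forecast, then $1+p(y)(x-y)$ has mean one for every stake $p(y)$. A large payoff is thus evidence that $y$ is in fact the \emph{better}-informed forecast.

Call $M:(0,1)\times[0,1]\to[0,\infty)$ a \emph{kernel} if it is positive on $(0,1)^2$ and $M(y,y)=1$. We also put $M(0,0)=M(1,1)=1$. A kernel defines the symmetric scheme
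\begin{equation}\label{eq:scheme}
f_M(y,x)=\frac{\sqrt A\,y+\sqrt B\,x}{\sqrt A+\sqrt B},\qquad
A=\prod_{j=1}^dM(y_j,x_j),\quad B=\prod_{j=1}^dM(x_j,y_j).
\end{equation}
There is one exception. If an expert announces $0$ or $1$ on a question on which the experts differ, then $f_M$ adopts his entire list. If both do so, it takes the average.

In a Blackwell-ordered structure only the better-informed expert can trigger the exception, and then the loss is zero. Otherwise, since $(\sqrt A+\sqrt B)^2\ge4\sqrt{AB}$,
\begin{equation}\label{eq:basic}
\bigl(f_M(y,x)_j-x_j\bigr)^2\le\frac{A}{4\sqrt{AB}}\,(x_j-y_j)^2\qquad\text{for every }j.
\end{equation}

We use three stakes:
\[
p_1(y)=\begin{cases}1/y& y\le\frac14,\\ 8-16y&\frac14\le y\le\frac34,\\ -1/(1-y)&y\ge\frac34,\end{cases}
\qquad p_2(y)=\pi\cot\pi y,\qquad p_3=\tfrac25p_1+\tfrac35p_2 .
\]
They satisfy $p_k(1-y)=-p_k(y)$. On $(0,\frac12]$ we have
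\begin{equation}\label{eq:order}
0\le p_2(y)\le p_3(y)\le p_1(y)\le1/y,
\end{equation}
where $p_2\le p_1$ on $[\frac14,\frac12]$ follows from the convexity of $p_2$. Hence the payoffs
\[
K_k(y,x)=1+p_k(y)(x-y),\qquad k=1,2,3,
\]
are kernels. Their useful feature is that a disagreement always produces evidence in at least one direction. For $0\le h<1$ define
\[
m(h)=\begin{cases}1&h\le\frac14,\\ 8h-1&\frac14\le h\le\frac12,\\ \frac{1+h}{1-h}&h\ge\frac12,\end{cases}
\qquad\qquad c(h)=1+\pi h\tan\frac{\pi h}2 .
\]

\begin{lemma}\label{lem:diag}
For $x,y\in(0,1)$ and $h=|x-y|$,
\[
K_1(y,x)K_1(x,y)\ge m(h)^2\qquad\text{and}\qquad K_2(y,x)K_2(x,y)\ge c(h)^2 .
\]
Moreover, for every real $a$,
\begin{equation}\label{eq:c}
c(h)\ge1+\frac{\pi^2}2h^2+e(h),\qquad\text{where}\quad e(h):=\frac{4h^4}{1-h^2}\ge(4a+a^2)h^2-a^2 .
\end{equation}
\end{lemma}

\begin{proof}
By exchanging the two points and reflecting in $\frac12$, we may assume $y<x$ and $x+y\le1$. There are three cases for $K_1$.
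\begin{itemize}
\item If $y\le\frac14$ and $x\ge\frac34$, then $h\ge\frac12$ and the product is $1+\frac h{y(1-x)}\ge1+\frac{4h}{(1-h)^2}=m(h)^2$.
\item If $y\le\frac14$ and $x\le\frac34$, the product is $1+(4x-1)_+^2\,h/y\ge1$. For fixed $h>\frac14$, the function $1+(4y+4h-1)^2h/y$ decreases until $y=h-\frac14$, where it has its minimum $(8h-1)^2$. If $h>\frac12$, then $y\le\frac34-h<h-\frac14$, so the product is smallest at $x=\frac34$ and the first case applies.
\item If $y\ge\frac14$, then $x\le\frac34$ and $h\le\frac12$. The product is $1+16h^2[1-16(x-\frac12)(y-\frac12)]$, and $(x-\frac12)(y-\frac12)\le\frac14(\frac14-h)$. So it is at least $1+64h^3=(8h-1)^2+16h(2h-1)^2$, which is at least $m(h)^2$.
\end{itemize}
For $K_2$, put $u=\pi h$. The addition formulas give
\[
(1+u\cot\pi y)(1-u\cot\pi x)=1+u^2+\frac{u(\sin u-u\cos u)}{\sin\pi x\,\sin\pi y}.
\]
The numerator is nonnegative on $[0,\pi]$. For fixed $h$ the denominator is largest when $x+y=1$, and then both factors on the left equal $c(h)$.

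Finally, the partial fraction expansion of the tangent gives $c(h)=1+\sum_{k\text{ odd}}\frac{4h^2}{k^2-h^2}$. Keep the term $k=1$ and bound the others below by $4h^2/k^2$ to get the first inequality in \eqref{eq:c}. The second is equivalent to $(2h^2-a(1-h^2))^2\ge0$.
\end{proof}

\subsection{Optimal Aggregation}

The bet $K_1$ is tailored to the single large disagreement in the example of ABS, but it extracts nothing from some small disagreements. The bet $K_2$ handles many small disagreements, but is slightly too timid for the large one. We discount each bet by a function of $h=|x-y|$ and take the minimum. Put
\[
\gamma=\frac1{4R^*}=11.0901\ldots,\qquad\sigma=\gamma h^2,\qquad
g_1=\sigma,\quad g_2=1+\tfrac49\sigma,\quad g_3=\tfrac34+\tfrac23\sigma,
\]
and define the kernel
\[
M^*(y,x)=\min_{k=1,2,3}\frac{K_k(y,x)}{g_k}\qquad(\text{with }1/0=\infty).
\]
We call $f_{M^*}$ the \emph{betting scheme}. For instance, an expert who says $0.1$ against an opponent's $0.5$ gets a weight of about $0.69$. If this happens on five questions, his weight is about $0.98$.

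\begin{theorem}\label{th:main}
For two Blackwell-ordered experts and any number $d\ge1$ of independent questions, the betting scheme has total regret $R^*$, and no scheme has less. That is,
\[
R(\I_d)=\tfrac18(5\sqrt5-11)\qquad\text{for every }d .
\]
\end{theorem}

The proof rests on two lemmas. The first says that the discounts are small enough to leave some evidence on every question. Its proof is in Appendix~\ref{app:key}.

\begin{lemma}\label{lem:key}
$M^*(y,x)\,M^*(x,y)\ge1$ for all $x,y\in(0,1)$.
\end{lemma}

The second says that they are large enough to stop losses from accumulating, and explains their coefficients.

\begin{lemma}\label{lem:polygon}
The polygon
\[
P=\bigl\{(\rho,\delta)\in[0,\infty)^2:\ \delta\le1,\ \ \rho+\tfrac49\delta\le1,\ \ \tfrac34\rho+\tfrac23\delta\le1\bigr\}
\]
is closed under the product $(\rho,\delta)\cdot(\rho',\delta')=(\rho\rho',\ \rho\delta'+\delta\rho')$.
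\end{lemma}

\begin{proof}
The product is associative, bilinear, and monotone on $[0,\infty)^2$. Let $v=(\frac23,\frac34)$. Then $P$ consists of the nonnegative points that lie coordinatewise below a convex combination of $v^0=(1,0)$, $v$, and $v^2=(\frac49,1)$. So it suffices to note that $v^3=(\frac8{27},1)$ and $v^4=(\frac{16}{81},\frac89)$ belong to $P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For the lower bound, use the example with $t=t^*$ on the first question and make the other states deterministic.

For the upper bound, condition on the less-informed expert's signal, so that $Y=y$ is fixed. The $X_j$ are then independent with means $y_j$. Questions with $y_j\in\{0,1\}$ affect neither the weights nor the loss, so we drop them. Put $\sigma_j=\gamma(X_j-y_j)^2$ and
\[
\rho_j=\E\,M^*(y_j,X_j),\qquad\delta_j=\E\bigl[\sigma_jM^*(y_j,X_j)\bigr].
\]
We have $g_kM^*\le K_k$ and $\E K_k(y_j,X_j)=1$. For $k=1,2,3$ this gives exactly the three inequalities that define $P$. Hence $(\rho_j,\delta_j)\in P$.

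By Lemma~\ref{lem:key}, $AB\ge1$ in \eqref{eq:basic}. Therefore
\[
\|f_{M^*}(y,X)-X\|^2\le R^*\Bigl(\sum_j\sigma_j\Bigr)\prod_jM^*(y_j,X_j).
\]
This also holds in the exceptional case, where the left side is zero. By independence, the right side has expectation
\[
R^*\sum_j\delta_j\prod_{l\ne j}\rho_l .
\]
The sum is the second coordinate of the product of all the points $(\rho_j,\delta_j)$. By Lemma~\ref{lem:polygon} it is at most $1$.
\end{proof}

The proof uses only that the $X_j$ are independent given the less-informed expert's signal. So the guarantee survives any common factor behind the questions, as long as both experts observe it.

\section{Two Limits of the Exact Constant}

\subsection{Independence in the eyes of the experts}

Let $\W_d$ be the class of Blackwell-ordered structures in which each expert's posterior on $\{0,1\}^d$ is always a product measure. It contains $\I_d$. It also allows, for example, the better-informed expert to investigate one randomly chosen question.

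\begin{theorem}\label{th:weak}
For every $d$, $R(\W_d)\le\frac1{4\pi^2}\approx0.0253$. For every $d\ge3$, $R(\W_d)\ge R^*+2\cdot10^{-6}$.
\end{theorem}

The margin in the lower bound is not optimized. Its role is to show that Theorem~\ref{th:main} fails on this class.

\begin{proof}
We begin with the lower bound, for which we may take $d=3$. Write $\mu_x$ for the product measure with mean $x$. Suppose that $w_l\ge0$ and $\sum_lw_l\mu_{x_l}\le\mu_y$ pointwise. Then a further signal can split the belief $\mu_y$ into the beliefs $\mu_{x_l}$, with probabilities $w_l$, and reveal the state with the remaining probability: in state $\omega$, send signal $l$ with probability $w_l\mu_{x_l}(\omega)/\mu_y(\omega)$.

Let $t=t^*$, $\kappa=\frac t{1-t}<0.24$, $\eta=\frac1{400}$, and
\[
u=(t,\ t/10,\ t/10),\qquad v=(t/100,\ t,\ t).
\]
A superscript $(j)$ denotes reflection of coordinate $j$ in $\frac12$. We claim that
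\[
(1-\eta)\kappa\,\mu_{u^{(1)}}+\eta\mu_v\le\mu_u,\qquad
(1-\eta)\tfrac\kappa2\bigl(\mu_{v^{(2)}}+\mu_{v^{(3)}}\bigr)+\eta\mu_u\le\mu_v .
\]
The ratio $\kappa\mu_{u^{(1)}}/\mu_u$ is $1$ if $\omega_1=1$ and $\kappa^2$ otherwise. The ratio $\mu_v/\mu_u$ is at most $1$ if $\omega_1=1$, and is always at most $100/(1-t)$. Likewise, $\frac\kappa2(\mu_{v^{(2)}}+\mu_{v^{(3)}})/\mu_v$ is $1$ if $\omega_2=\omega_3=1$ and at most $\frac12(1+\kappa^2)$ otherwise. The ratio $\mu_u/\mu_v$ is at most $1$ if $\omega_2=\omega_3=1$, and is always at most $100/(1-t)^2<160$. Since $\frac12(1+\kappa^2)+160\eta<1$, the claim follows.

Let $Y$ be uniform on the sixteen points obtained from $u$ and $v$ by reflecting any set of coordinates, and draw $\omega$ from $\mu_Y$. Give the better-informed expert $Y$ and the correspondingly reflected splitting. This structure is in $\W_3$. On the event that the state is not revealed, the law of $(Y,X)$ is exchangeable. Lemma~\ref{lem:sym} gives a loss of at least
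\[
(1-\eta)\frac{\kappa(1-2t)^2}4+\eta\frac{\|u-v\|^2}4\ \ge\ (1-\eta)R^*+0.0237\,\eta\ >\ R^*+2\cdot10^{-6}.
\]

For the upper bound we use $f_{K_2}$. Let $\phi(z)=\max\{1+\frac z2,z\}$. By \eqref{eq:c} with $a=0$ and $a=1$, we have $c(h)\ge\phi(\pi^2h^2)$. Also $\phi(z)\phi(z')\ge\phi(z+z')$ for $z,z'\ge0$. Indeed, the product is at least $1+\frac{z+z'}2$. If $z,z'\le2$, it equals $z+z'+(1-\frac z2)(1-\frac{z'}2)$, and if $z\ge2$, say, it is at least $z(1+\frac{z'}2)\ge z+z'$. Lemma~\ref{lem:diag} now gives $\sqrt{AB}\ge\pi^2\|X-Y\|^2$. By \eqref{eq:basic} the loss is at most $A/(4\pi^2)$, where $A=\prod_jK_2(Y_j,X_j)$.

It remains to show that $\E A=1$. Consider $\prod_jK_2(Y_j,\omega_j)$, whose $j$th factor is affine in $\omega_j$. Since both posteriors are product measures, its conditional expectation is $A$ for the better-informed expert and $1$ for the other.
\end{proof}

\subsection{One question at a time}

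Suppose now that question $j$ must be answered at date $j$, using only the forecasts made up to and including that date. Outcomes are still hidden from the aggregator. At each date the experts may receive new signals, the same expert knows everything that the other knows, and both know all earlier forecasts. Let $X_j$ and $Y_j$ be their forecasts of $\omega_j$ at date $j$. The relative loss is $\sum_j\E(f_j-X_j)^2$. No independence is assumed.

\begin{theorem}\label{th:seq}
In this sequential model the minimal total regret over $d$ dates lies between $\frac1{32}(1-3^{-d})$ and $\frac1{2\pi^2}\approx0.0507$. The lower bound holds even for independent questions, and exceeds $R^*$ for $d\ge2$.
\end{theorem}

\begin{proof}
Take independent copies of the example with $t=\frac14$, and choose the better-informed expert by one fair coin. The event that $X_l=1-Y_l$ for all $l\le j$ has probability $3^{-j}$, and on it the two histories are exchangeable. The argument of Lemma~\ref{lem:sym} shows that date $j$ costs at least $3^{-j}/16$. Summing gives the lower bound.

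For the upper bound, at date $j$ apply $f_{K_2}$ to the first $j$ questions and announce the last coordinate. Put $h_j=|X_j-Y_j|$, $Z_0=1$, and
\[
Z_j=Z_{j-1}\,\frac{K_2(Y_j,X_j)}{1+\pi^2h_j^2/2}.
\]
By \eqref{eq:basic} and Lemma~\ref{lem:diag}, the loss at date $j$ is at most $h_j^2Z_j/4$. The less-informed expert knows $Z_{j-1}$ at date $j$, so $\E[Z_j(1+\pi^2h_j^2/2)]=\E Z_{j-1}$. Hence $\E[h_j^2Z_j]/4=(\E Z_{j-1}-\E Z_j)/(2\pi^2)$, and the sum telescopes.
\end{proof}

\section{Many Experts}\label{sec:many}

We return to lists that are seen all at once. Let $\I_{n,d}$ be the class of structures with $n$ experts and $d$ independent questions in which one expert's signal determines all the others. The other experts need not be comparable to each other. The regret is still bounded in $d$. However, since one question never costs more than $\frac14$, the next theorem shows that for large $n$ many questions cost much more than one.

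\begin{theorem}\label{th:many}
For every $n\ge3$,
\[
\frac{\ln n-\ln\ln n-1}{16}\ \le\ \sup_dR(\I_{n,d})\ \le\ \frac{\ln n}3 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:many}.

\subsection{Idea of the proof of Theorem~\ref{th:many}}

The adversary hides a few hard questions among many easy ones. On a hard question every expert says $\frac14$ or $\frac34$ at random, and only the best-informed expert's forecast is related to the state. To remain calibrated, each of the others must occasionally be hesitant on an easy question, which gives him away. With $T$ hard questions on average, he escapes exposure with probability about $e^{-T}$. So many candidates remain as long as $T$ is somewhat below $\ln n$, and each hard question costs almost $\frac1{16}$.

For the upper bound, the aggregator places the bet $K_2$ on every ordered pair of experts and follows the expert against whom the total evidence is smallest.

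\section{Discussion}

\subsection{Where the regret comes from}

It is natural to expect the worst case over many questions to involve many small disagreements, tuned to keep the better-informed expert barely hidden. Theorem~\ref{th:main} shows that for two experts no such arrangement of independent questions beats a single large disagreement. Theorem~\ref{th:weak} shows that this is a delicate matter: an adversary who may coordinate which questions the better-informed expert learns about does strictly better.

\subsection{Extensions}

We have not determined the exact constants in Theorems~\ref{th:weak}, \ref{th:seq}, and~\ref{th:many}. We also do not know whether the equality $R(\I_d)=R(\I_1)$ holds for other proper scoring rules. Lemma~\ref{lem:key} depends on the numerical value of $R^*$, so our argument does not transfer automatically.

\appendix

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

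Write $U_k=K_k(y,x)$ and $V_k=K_k(x,y)$. We must prove the nine inequalities
\begin{equation}\label{eq:nine}
U_kV_l\ge g_kg_l,\qquad k,l\in\{1,2,3\}.
\end{equation}
The case $x=y$ is trivial, so by symmetry we assume $y<x$ and $x+y\le1$. We regard $m$, $c$, $e$, the $g_k$, and $G=\max\{g_1,g_2,g_3\}$ as functions of $h=x-y$. We use $11.09<\gamma<11.091$ throughout.

\begin{lemma}\label{lem:one}
The following hold for $0\le h<1$.
\begin{enumerate}
\item[(i)] $m\ge g_1$.
\item[(ii)] $c^2\ge g_2G$.
\item[(iii)] If $h\le0.36$, then $c\ge G$.
\item[(iv)] If $h\ge0.36$, then $\frac25m+\frac35c\ge\max\{g_3,\frac12(g_1+g_3)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $h\ge\frac12$ this is \eqref{eq:R}. For $h\le\frac14$ we have $g_1<1$. In between, $m$ is affine and $g_1$ is convex, so the endpoints suffice.

For the remaining parts, note that $\frac49\gamma<4.93<\frac12\pi^2$, so \eqref{eq:c} gives $c\ge g_2+e$. Also,
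\[
g_1-g_2\le6.17h^2-1,\qquad g_3-g_2\le2.47h^2-0.25 .
\]

(ii) Taking $a=0.7$ and $a=0.3$ in \eqref{eq:c} gives $2e\ge6.58h^2-0.98$ and $2e\ge2.58h^2-0.18$. Hence $g_2+2e\ge G$, and $c^2\ge g_2(g_2+2e)\ge g_2G$.

(iii) Here $h^2<0.13$. So $g_1\le g_2$, and $e\ge1.29h^2-0.09\ge2.47h^2-0.25$.

(iv) We first check that $m\ge\frac{11}{16}+\frac{729}{80}h^2$. For $h\ge\frac12$ the difference is $\frac{(9h-5)^2(9h+1)}{80(1-h)}$. On $[0.36,0.5]$ the difference is concave and is positive at both ends. It follows that
\[
\tfrac25m+\tfrac35c\ge0.875+6.6h^2+0.6e .
\]
With $a=0.4$ this is at least $0.779+7.656h^2\ge g_3$. With $a=0.9$ it is at least $0.389+9.246h^2\ge\frac38+\frac56\gamma h^2=\frac12(g_1+g_3)$.
\end{proof}

\subsection*{Forecasts on opposite sides: $y<\frac12\le x$}

By \eqref{eq:order}, $U_1\ge U_3\ge U_2$ and $V_1\ge V_3\ge V_2$. So all nine products are at least $U_2V_2\ge c^2$. Part (iii) of Lemma~\ref{lem:one} settles $h\le0.36$, and part (ii) settles every pair $(k,l)$ that contains the index $2$. Lemma~\ref{lem:diag} and part (i) settle $(1,1)$. Finally, for $h\ge0.36$, the Cauchy--Schwarz inequality and part (iv) give
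\[
\min\{U_1V_3,\,U_3V_1\}\ge U_3V_3\ge\Bigl(\tfrac25\sqrt{U_1V_1}+\tfrac35\sqrt{U_2V_2}\Bigr)^2\ge\max\{g_3^2,\ g_1g_3\}.
\]

\subsection*{Forecasts on the same side: $y<x<\frac12$}

Now $U_1\ge U_3\ge U_2$ and $1\ge V_2\ge V_3\ge V_1>0$, so $U_2V_1$ is the smallest of the nine products. For $z\in(0,\frac12]$ let $r_l(z)=1-zp_l(z)$. Then
\[
r_1(z)=(4z-1)_+^2,\qquad\frac{\pi^2}3z^2\le r_2(z)\le4z^2,\qquad r_3=\tfrac25r_1+\tfrac35r_2 .
\]
The middle bounds hold because $r_2(z)/z^2=\sum_{k\ge1}2/(k^2-z^2)$ is increasing. We have $V_l=(y+r_l(x)h)/x$ and $U_2=(x-r_2(y)h)/y\ge x/y-4yh$. Since $0<V_l\le1$,
\begin{equation}\label{eq:same}
U_2V_l\ge1+\frac hy\bigl(r_l(x)-4y^2\bigr).
\end{equation}
For every $b\ge0$, the tangent line to $w\mapsto w_+^2$ at $w=by$ gives
\begin{equation}\label{eq:tangent}
r_1(x)\ge2by(4x-1)-b^2y^2=(8b-b^2)y^2+2by(4h-1).
\end{equation}
For $b=0.6$ and $b=7.4$ we have $8b-b^2>4$. Hence
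\begin{equation}\label{eq:W}
U_2V_1\ge1+1.2\,h(4h-1)\qquad\text{and}\qquad U_2V_1\ge1+14.8\,h(4h-1).
\end{equation}
Let $h_0\in(0.318,0.319)$ be the value of $h$ at which $\sigma=\frac98$.

\medskip\noindent\emph{Suppose that $h_0\le h\le\frac12$.} The second bound in \eqref{eq:W} equals $(7.4h-0.85)^2+4.44(h-\frac14)^2$. The function $G$ is convex, with $G(h_0)=1.5$ and $G(\frac12)<2.78$. The affine function $7.4h-0.85$ exceeds it at both points, and hence on the whole interval. So $U_2V_1\ge G^2$, which implies \eqref{eq:nine}.

\medskip\noindent\emph{Suppose that $h\le h_0$.} Then $G=g_2$. Since $U_k\ge U_2$, it suffices to show that $U_2V_l\ge g_2g_l$ for each $l$. For $l=2$ this follows from Lemma~\ref{lem:diag} and Lemma~\ref{lem:one}(ii).

Let $l=1$. For $h\le\frac14$, the first bound in \eqref{eq:W} is at least $0.925$, whereas $g_1g_2<0.91$. For $\frac14\le h\le h_0$, the second bound is at least $1+3.7(4h-1)$. This affine function exceeds the convex function $g_1g_2$ at $h=\frac14$. It also does so at $h_0$, where it is greater than $2$ and $g_1g_2=\frac{27}{16}$.

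Let $l=3$. By \eqref{eq:tangent} with $b=4$, and since $\pi^2/5>1.97$,
\begin{align*}
r_3(x)-4y^2&\ge2.4y^2+3.2y(4h-1)+1.97(y+h)^2\\
&=4.37y^2+1.97h^2+(16.74h-3.2)y\ \ge\ (22.6h-3.2)y .
\end{align*}
The last step uses $2\sqrt{4.37\cdot1.97}>5.86$. By \eqref{eq:same}, $U_2V_3\ge1-3.2h+22.6h^2$. On the other hand,
\[
g_2g_3=\tfrac34+\sigma+\tfrac8{27}\sigma^2\le0.75+11.1h^2+36.5h^4 .
\]
On $[0,\frac13]$ we have $(h-\frac16)^2(h-\frac13)(h+\frac23)\le0$, that is, $h^4\le\frac{11}{36}h^2-\frac1{12}h+\frac1{162}$. Therefore
\[
U_2V_3-g_2g_3\ge0.024-0.16h+0.34h^2>0,
\]
as the discriminant is negative. This completes the proof of \eqref{eq:nine}. \qed

\section{Proof of Theorem~\ref{th:many}}\label{app:many}

Let $I$ denote the best-informed expert, so that $X=x^I$.

\subsection*{The lower bound}

Fix $\alpha\in(0,\frac12)$ and put $\varepsilon=\frac\alpha{1-\alpha}$. The adversary draws $I$ uniformly. Given $I$, the questions are independent copies of the following structure.
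\begin{itemize}
\item With probability $\alpha$ the question is \emph{hard}. The $n$ experts get independent uniform labels in $\{\frac14,\frac34\}$, and the state is $1$ with probability equal to the label of $I$.
\item Otherwise it is \emph{easy}, and the state is a fair bit. The label of $I$ is the state. Independently, each other expert's label is the state with probability $1-\varepsilon$, and is the point of $\{\frac14,\frac34\}$ nearest to the state with probability $\varepsilon$.
\end{itemize}
Expert $I$ sees all the labels. Every other expert sees only his own.

Each expert's forecast equals his label. This is clear for $I$ and for the labels $0$ and $1$. An expert $i\ne I$ gets the label $\frac34$ from a hard question with probability $\frac\alpha2$, in which case the state is a fair bit. He gets it from an easy question with probability $\frac12(1-\alpha)\varepsilon=\frac\alpha2$, in which case the state is $1$. So his posterior is $\frac34$. The label $\frac14$ is symmetric.

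We may tell the aggregator which questions are hard, since this can only help her. Call an expert a \emph{candidate} if he announces $0$ or $1$ on every easy question, and let $N$ be the number of candidates. The observed forecasts have the same likelihood under $I=i$ for every candidate $i$, and likelihood zero for every other $i$. So her posterior on $I$ is uniform over the candidates. Her loss on a hard question is therefore at least the empirical variance of the candidates' labels, whose expectation given $N$ is $\frac1{16}(1-\frac1N)$.

Given the set of hard questions, $N-1$ is binomial with $n-1$ trials and a success probability $\beta\ge(1-\varepsilon)^d$. Thus the conditional mean of $1/N$ is $\frac{1-(1-\beta)^n}{n\beta}\le\frac1{n\beta}$. It follows that
\[
R(\I_{n,d})\ge\frac{\alpha d}{16}\Bigl(1-\frac1{n(1-\varepsilon)^d}\Bigr).
\]
Set $T=\ln n-\ln\ln n$ and $\alpha=T/d$, and let $d\to\infty$. The bound tends to $\frac T{16}(1-\frac1{\ln n})\ge\frac{T-1}{16}$.

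\subsection*{The upper bound}

Discard expert $i$ if, on some question, another expert announces $0$ or $1$ and $i$ announces something else. Expert $I$ is almost surely not discarded. On each question, the remaining forecasts either all coincide or all lie in $(0,1)$. For remaining experts $i$ and $k$ put
\[
A_{ki}=\prod_{j:\ 0<x^k_j<1}K_2(x^k_j,x^i_j),\qquad S_i=\sum_{k\text{ remaining}}A_{ki}.
\]
The scheme adopts the list of a remaining expert $J$ who minimizes $S_i$.

By \eqref{eq:c}, $c(h)\ge1+4.9z+4\sum_{l\ge2}z^l$ with $z=h^2$. The coefficients of $z,z^2,z^3$ in $\exp(3z)$ are $3$, $4.5$, $4.5$, and all later ones are below $4$. Hence $c(h)\ge\exp(3h^2)$. By Lemma~\ref{lem:diag},
\[
\exp\bigl(6\|x^J-x^I\|^2\bigr)\le A_{JI}A_{IJ}\le S_IS_J\le S_I^2 .
\]
The formula for $A_{kI}$ makes sense for every expert $k$, discarded or not. It is nonnegative, and it has mean one because the $x^I_j$ are independent with means $x^k_j$ given $s_k$. So $\E S_I\le n$, and Jensen's inequality gives
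\[
\E\|x^J-x^I\|^2\le\tfrac13\E\ln S_I\le\tfrac13\ln n .
\]
This completes the proof. \qed

\end{document}
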